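# Integration along rays: a short proof of Studniarski's sufficient optimality condition

Claude

*Autonomous unpublished manuscript*

Studniarski's sufficient condition for a strict local minimum in $R^n$ is expressed through the usual gradients of a Lipschitzian minorant of the objective function and a positive continuous weight. A short proof of it is given, under the original assumptions. The proof integrates one inequality along almost every ray and uses no nonsmooth calculus. For locally Lipschitzian objectives and power weights, the same integration gives the accompanying growth and stability theorem.

*2020 Mathematics Subject Classification.* Primary: 90C30. Secondary: 90C46, 49J52.

KEY WORDS: strict local minimum, sufficient conditions, Lipschitzian functions, Rademacher's theorem.

## 1. Introduction

Chaney [1], [2] obtained second-order sufficient conditions for nonsmooth programming problems in terms of Clarke's generalized gradient $\partial g$. Studniarski [8] gave a simple derivation of conditions of a similar kind from Lebourg's mean value theorem. In [7, Theorem 2.1] he showed that it is enough to test the usual gradients, at the points where they exist, and he allowed an arbitrary positive continuous weight.

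The proof in [7], which is the only one known to us, still passes through Clarke's theory. It uses Lebourg's theorem, the description of the generalized directional derivative as the support function of $\partial g$, and the gradient formula [3, Theorem 2.5.1]

$$\partial g(x)=\operatorname{co}\{\lim \nabla g(x_k)\mid x_k\to x,\ g \text{ is differentiable at each } x_k\}. \tag{1.1}$$

Its longest part replaces the points supplied by Lebourg's theorem with points of differentiability, while controlling the errors in position, direction, gradient and weight.

The purpose of this note is to dispense with all of these steps. We read the hypothesis as a single inequality on a small truncated cone, and integrate it from the vertex. Apart from Fubini's theorem, only two classical facts are needed (see [4]):

- A Lipschitzian function on an open subset of $R^n$ is differentiable almost everywhere (Rademacher's theorem).
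- A Lipschitzian function $\varphi:[0,1]\to R$ satisfies $\varphi(1)-\varphi(0)=\int_0^1\varphi'(t)\,dt$.

All three already underlie (1.1), so no new tool takes the place of those removed.

The device of integrating along almost every segment and reaching the remaining segments by continuity is well known. Clarke uses it, with parallel segments, to prove (1.1). The truncated cones are essentially the directional neighbourhoods of Gfrerer [5], and the opening reduction to one direction is the same as in [7]. Our contribution is the observation that, for segments issuing from the point under examination, this device proves the optimality theorem directly.

The theorem and its proof occupy § 2. In § 3, which is not needed for the main result, we recover the growth and stability theorem [7, Theorem 3.4] by the same method.

We use the following notation. The Euclidean norm and inner product are $|x|$ and $x\cdot y$, and $B(x,\delta)$ is a closed ball. For a unit vector $d$, a sequence $\{x_k\}$ *converges to $x$ in the direction $d$* if $x_k\ne x$, $x_k\to x$ and $(x_k-x)/|x_k-x|\to d$. The contingent cone $K(S,x)$ consists of all limits of sequences $\lambda_k(x_k-x)$ with $\lambda_k>0$, $x_k\in S$ and $x_k\to x$. Finally, for a unit vector $d$ and $\varepsilon>0$, put

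$$Q(d,\varepsilon):=\Big\{x\in R^n \;\Big|\; 0<|x|<\varepsilon,\ \Big|\frac{x}{|x|}-d\Big|<\varepsilon\Big\}.$$

This set is open, and together with $x$ it contains $tx$ for $0<t\le 1$. Every sequence converging to $0$ in the direction $d$ eventually lies in it.

## 2. The main result

Let $S\subset R^n$ be arbitrary, let $W\subset R^n$ be open, and let $f:W\to R\cup\{\pm\infty\}$ be finite at a point $\bar x\in S\cap W$. The problem under study is

$$\text{minimize } f(x) \text{ over } x\in S\cap W. \tag{P}$$

Following [7], we call $\bar x$ an *isolated local solution* of (P) if $f(x)>f(\bar x)$ for all $x\in S\setminus\{\bar x\}$ sufficiently close to $\bar x$. Put

$$E_f:=\{x\in W\setminus\{\bar x\}\mid f(x)\le f(\bar x)\},\qquad C:=K(S,\bar x)\cap K(E_f,\bar x).$$

**THEOREM 2.1** (Studniarski [7]). *Each of the following conditions implies that $\bar x$ is an isolated local solution of* (P).

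(i) *$C\subset\{0\}$.*

(ii) *$C\not\subset\{0\}$, and there are a neighbourhood $U\subset W$ of $\bar x$, a Lipschitzian function $g:U\to R$ and a continuous function $\psi:U\setminus\{\bar x\}\to\,]0,+\infty[$ with these properties:*

(a) *$g(\bar x)=f(\bar x)$, and $g\le f$ on $S\cap U$;*

(b) *every sequence $\{x_k\}$ of points of differentiability of $g$ that converges to $\bar x$ in a direction belonging to $C$ satisfies*

$$\limsup_{k\to\infty}\ \psi(x_k)\,\nabla g(x_k)\cdot(x_k-\bar x)>0. \tag{2.1}$$

Three comments precede the proof.

**REMARKS 2.2.** (a) The statement in [7] has the misprint $\psi(x_k-\bar x)$ for $\psi(x_k)(x_k-\bar x)$. Formula (2.1) is the condition used in the proof and applications given there.

(b) Some result on the existence of gradients has to enter any proof. If a Lipschitzian function $g$ were nowhere differentiable near $\bar x$, condition (b) would be vacuous, and the theorem would give both $g$ and $-g$ a strict local minimum at $\bar x$.

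(c) Mere positivity of $\nabla g(x)\cdot(x-\bar x)$ is not sufficient, as the function $g(u,v)=|v|$ shows at the origin of $R^2$. This is why we keep a continuous positive lower bound in (2.3) below.

**Proof of Theorem 2.1.** We may take $\bar x=0$ and $f(0)=0$. If $0$ is not an isolated local solution, some sequence $\{z_k\}$ in $S\cap E_f$ converges to $0$. By compactness of the unit sphere, we may assume that it does so in a direction $d$. Then $d\in C$, which excludes (i). Under (ii) we have $g(0)=0$ and $g(z_k)\le f(z_k)\le 0$ for large $k$. To reach a contradiction, it is enough to show that $g>0$ on some $Q(d,\varepsilon)$.

There is an $\varepsilon>0$ such that $Q:=Q(d,\varepsilon)\subset U$ and

$$\psi(x)\,\nabla g(x)\cdot x\ge\varepsilon\quad\text{at every } x\in Q \text{ where } g \text{ is differentiable}. \tag{2.2}$$

Otherwise, for all large $k$, we could pick $x_k\in Q(d,1/k)$ with $\psi(x_k)\nabla g(x_k)\cdot x_k<1/k$, contrary to (b).

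By Rademacher's theorem, $g$ is differentiable on $Q$ outside a Borel null set $N$. For each $t\in\,]0,1]$ the set $\{x\mid tx\in N\}=t^{-1}N$ is null. Hence, by Fubini's theorem, almost every $x\in Q$ satisfies $tx\notin N$ for almost every $t\in\,]0,1]$. For such $x$, we integrate the derivative of the Lipschitzian function $t\mapsto g(tx)$ and apply (2.2) at $tx$:

$$g(x)=\int_0^1\nabla g(tx)\cdot x\,dt\ \ge\ \int_0^1\frac{\varepsilon\,dt}{t\,\psi(tx)}\ \ge\ \int_{1/2}^1\frac{\varepsilon\,dt}{\psi(tx)}. \tag{2.3}$$

The first and last members of (2.3) are continuous in $x$ on the open set $Q$, so the inequality between them holds at every point of $Q$. The last member is positive. Thus $g>0$ on $Q$. ∎

## 3. Sufficient conditions for growth and stability

We keep $S$, $W$ and $\bar x$ as above, and now take $f:W\to R$ locally Lipschitzian. When $\psi$ is a power of the distance to $\bar x$, the middle integral in (2.3) can be evaluated, and it gives a rate of growth.

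Let $h$ be Lipschitzian near $\bar x$, let $d$ be a unit vector, and let $m\ge1$ and $\mu\ge0$ be real numbers. We say that $h$ has *property $G(d,m,\mu)$* if

$$\limsup_{k\to\infty}\ \nabla h(x_k)\cdot(x_k-\bar x)/|x_k-\bar x|^m>\mu$$

for every sequence $\{x_k\}$ of points of differentiability of $h$ converging to $\bar x$ in the direction $d$.

**LEMMA 3.1.** *If $h$ has property $G(d,m,\mu)$, then for some $\varepsilon>0$,*

$$h(\bar x+x)-h(\bar x)\ge\frac{\mu+\varepsilon}{m}\,|x|^m\quad\text{for all } x\in Q(d,\varepsilon).$$

**Proof.** Take $\bar x=0$. The argument for (2.2) gives an $\varepsilon>0$ such that $h$ is Lipschitzian on $B(0,\varepsilon)$ and $\nabla h(x)\cdot x\ge(\mu+\varepsilon)|x|^m$ at all points of differentiability in $Q(d,\varepsilon)$. As in (2.3), almost every $x\in Q(d,\varepsilon)$ satisfies

$$h(x)-h(0)\ge(\mu+\varepsilon)|x|^m\int_0^1t^{m-1}\,dt=\frac{\mu+\varepsilon}{m}\,|x|^m.$$

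By continuity, so does every $x\in Q(d,\varepsilon)$. ∎

Denote by $D_0$ the set of unit vectors $d\in K(S,\bar x)$ for which $f$ does not have property $G(d,1,0)$. This set may be empty.

**THEOREM 3.2** (cf. [7, Theorem 3.4]). *Let $f$ be locally Lipschitzian, $m>1$ and $\mu\ge0$. Assume that for each $d\in D_0$ there is a Lipschitzian function $g$ on a neighbourhood $U\subset W$ of $\bar x$ which satisfies condition* (a) *of Theorem 2.1 and has property $G(d,m,\mu)$. Then there is a $\delta>0$ such that $B(\bar x,\delta)\subset W$ and*

$$f(x)>f(\bar x)+\frac{\mu}{m}|x-\bar x|^m\quad\text{for all } x\in S\cap B(\bar x,\delta),\ x\ne\bar x. \tag{3.1}$$

*Assume in addition that $S$ is closed and $\mu>0$. Then every lower semicontinuous function $\tilde f:S\cap B(\bar x,\delta)\to R$ with $|\tilde f-f|<\mu\delta^m/(2m)$ on its domain attains its minimum, and does so only in the interior of $B(\bar x,\delta)$.*

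**Proof.** Take $\bar x=0$ and $f(0)=0$. If (3.1) fails for all small $\delta$, there is a sequence $\{z_k\}$ in $S\cap W$, converging to $0$ in some direction $d\in K(S,0)$, such that

$$f(z_k)\le(\mu/m)|z_k|^m. \tag{3.2}$$

If $d\notin D_0$, Lemma 3.1 applied to $f$ gives $f(z_k)\ge\varepsilon|z_k|$ for large $k$. This contradicts (3.2), because $m>1$. If $d\in D_0$, the lemma applied to $g$ gives $f(z_k)\ge g(z_k)\ge(\mu+\varepsilon)|z_k|^m/m$ for large $k$, which again contradicts (3.2). This proves (3.1).

The last assertion is an instance of Hyers' stability principle [6], and is checked as follows. The function $\tilde f$ attains its minimum because its domain is compact. For $x\in S$ with $|x|=\delta$, (3.1) gives

$$\tilde f(x)>f(x)-\frac{\mu\delta^m}{2m}>\frac{\mu\delta^m}{2m}>\tilde f(0),$$

so no such $x$ is a minimum point. ∎

**REMARK 3.3.** In [7, Theorem 3.4], $m\ge2$ is an integer, and the hypothesis is imposed, with a single $g$, on all unit vectors of $K(S,\bar x)\cap L(f,\bar x)$. Here $L(f,\bar x)$ is Chaney's cone [2]. A unit vector $d$ belongs to it if $v\cdot d\le0$ for some limit $v$ of vectors $v_k\in\partial f(x_k)$, where $\{x_k\}$ converges to $\bar x$ in the direction $d$.

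If $d\in D_0$, then some sequence $\{x_k\}$ of points of differentiability, converging to $\bar x$ in the direction $d$, satisfies

$$\limsup_{k\to\infty}\ \nabla f(x_k)\cdot(x_k-\bar x)/|x_k-\bar x|\le0.$$

The vectors $\nabla f(x_k)\in\partial f(x_k)$ are bounded, and each of their cluster points $v$ satisfies $v\cdot d\le0$. Hence $D_0\subset K(S,\bar x)\cap L(f,\bar x)$, and Theorem 3.2 contains [7, Theorem 3.4].
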